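# Prediction with expert advice under arbitrarily varying heavy-tailed noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision-maker observes the $[0,1]$-valued losses of $m$ experts through independent additive noise. In each round all experts share one noise law. This law is unknown, may change from round to round, and is only required to have a bounded absolute moment of a known order $\alpha\in(0,2]$. For fixed $m$ and an oblivious adversary, we determine the minimax regret over $n$ rounds up to constant factors. For $\alpha\ge1$ it is $n^\beta$ with $\beta=\frac{(\alpha+1)m-\alpha}{2(\alpha+1)m-\alpha-2}$, and a second regime appears for small $\alpha$. We also find the exact order for symmetric noise with $\alpha\ge1$. For every $\alpha<2$, regret $O(\sqrt n)$ is impossible, even for symmetric noise, but the exponents we find *decrease* to $1/2$ as the number of experts grows.

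## 1 Introduction

In prediction with expert advice [Cesa-Bianchi and Lugosi, 2006], a decision-maker tries to do almost as well as the best of $m\ge2$ experts. Bhatt and Kostina [2024] study this problem when the losses are seen through a noisy channel. They show that exponential weights keeps its $\sqrt n$ regret under symmetric additive noise whose tails decay like $x^{-6-\epsilon}$. They also ask about unknown channel parameters (their Remark 3) and about channel states that vary over time (their Section 4).

Their bound for symmetric noise uses only the variance and tails of the law, so it survives when the law is unknown and varying. We determine how far the tail condition can be relaxed in this setting, and what the regret is beyond that point.

Formally, the rounds $t\in[n]$ are split into consecutive blocks of a known length $\tau$ dividing $n$. The basic case is $\tau=1$.

- Before the game, an adversary fixes losses $\ell_t\in[0,1]^m$ and a law $F_b$ from a known class $\mathcal F$ for each block $b$.
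- In round $t$, the decision-maker chooses a distribution $p_t(c^{t-1})$ on $[m]$. It then observes $c_{tj}=\ell_{tj}+Z_{tj}$ for all $j$. The $Z_{tj}$ are independent, and those in block $b$ have law $F_b$.

The minimax regret is

$$\mathrm{Reg}(\mathcal F):=\inf_p\ \sup_{\ell^n,(F_b)}\left\{\sum_{t=1}^n\langle \mathsf E[p_t],\ell_t\rangle-\min_{j\in[m]}\sum_{t=1}^n\ell_{tj}\right\}.$$

For $0<\alpha\le2$ and $\sigma>0$, let $\mathcal F_\alpha$ be the class of laws with $\mathsf E|Z|^\alpha\le\sigma^\alpha$. These laws need not be centered. Let $\mathcal F_\alpha^{\rm sym}$ consist of the members that are symmetric about zero. Each law is sampled

$$M:=m\tau$$

times. Throughout, $C$ and the constants in $O,\Omega,\Theta$ may depend on $m,\tau,\alpha,\sigma$, and $n\to\infty$.

### 1.1 Main results

We prove a general achievability bound (Theorem 1) and a general converse (Theorem 2). Applying them to the two classes gives the following.

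- **General noise.** For every $0<\alpha\le2$,
$$\mathrm{Reg}(\mathcal F_\alpha)=\Theta(n^\beta),\qquad \beta=\max\left\{\frac{(\alpha+1)M-\alpha}{2(\alpha+1)M-\alpha-2},\ \frac{\alpha+2}{\alpha M+\alpha+2}\right\}.\tag{1}$$
The first term attains the maximum when $\alpha(\alpha M+M-1)\ge2$, and in particular when $\alpha\ge1$.

- **Symmetric noise.** For every $1\le\alpha\le2$,
$$\mathrm{Reg}(\mathcal F_\alpha^{\rm sym})=\Theta\left(n^{\frac12+\frac{2-\alpha}{2(2+\alpha)(2M-1)}}\right).\tag{2}$$
The lower bound in (2) also holds for $0<\alpha<1$.

For example, take $\alpha=\tau=1$ and $m=2,3,4$. The exponents are $3/5,\ 5/9,\ 7/13$ for general noise and $5/9,\ 8/15,\ 11/21$ for symmetric noise.

In both classes, regret $O(\sqrt n)$ is attainable exactly when $\alpha=2$. For $\alpha<2$, the exponents in (1) and (2) are strictly decreasing in $M$, so adding an expert lowers the minimax regret for all large $n$. An extra expert supplies an extra sample of the current noise law, and this helps even though the adversary shifts that sample by an unknown loss.

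### 1.2 Related work

Weissman and Merhav [2000] considered prediction of binary sequences in arbitrarily varying additive noise. Resler and Mansour [2019] treated binary noise with constant or variable rates. Bhatt and Kostina [2024, 2025] gave regret bounds for fixed Gaussian, uniform and log-concave noise.

The closest results concern heavy-tailed losses. Moulin et al. [2025] obtain $O(\sqrt{n\log m})$ under a second-moment bound, so the case $\alpha=2$ above is known. For $1<\alpha\le2$, Shibukawa and Ito [2026] show that the minimax pseudo-regret under an $\alpha$-moment bound is $\Theta(n^{1/\alpha}(\log m)^{1-1/\alpha})$. The exponent $1/\alpha$ also governs online convex optimization [Zhang and Cutkosky, 2022, Liu, 2025].

These upper bounds apply to our model, and $O(n^{1/\alpha})$ is the best earlier guarantee we know for it. The matching lower bounds allow different experts to have different noise laws. For a shared law, (1) has a strictly smaller exponent for every $m\ge2$ and $1<\alpha<2$, and it remains sublinear for $\alpha\le1$.

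Puchkin et al. [2024] beat the usual heavy-tailed rates in stochastic optimization by taking medians of repeated measurements. Here each loss is measured only once. Kocák et al. [2016] use the feedback of other arms to compensate for an unknown, varying observation probability, which is similar in spirit to our use of other experts.

The laws $F_b$ are incidental parameters in the sense of Neyman and Scott [1948]. Our plan of matching a bias–variance bound to a two-point converse follows Donoho and Liu [1991] and Polyanskiy and Wu [2019]. The work lies in constructing the estimators and the hard instances. We use the rook factorization theorem [Goldman et al., 1975], divisibility of alternating polynomials [Humphreys, 1990], and box splines [de Boor et al., 1993]. The functions in Appendix A were suggested by signed cone decompositions [Lawrence, 1991].

### 1.3 Organization

Section 2 proves the upper bounds and Section 3 the lower bounds. Each section states a general theorem, applies it to the two noise classes, and then proves it. Section 4 lists open questions. The appendices prove three lemmas used by the estimators.

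## 2 Achievability

Our strategy runs exponential weights on slightly biased estimates of loss differences. Each estimate uses all $M$ outputs of a block.

**Theorem 1** *Suppose that $g:\mathbb R^M\to\mathbb R$ satisfies, for all $x\in[0,1]^M$, $F\in\mathcal F$ and $Z\sim F^{\otimes M}$,*

$$|\mathsf E g(x+Z)-(x_1-x_2)|\le\epsilon,\qquad \mathsf E[g(x+Z)^2]\le V.$$

*Then $\mathrm{Reg}(\mathcal F)\le2n\epsilon+2\sqrt{3n\tau V\log m}$.*

In particular, let $\rho\ge0$, and suppose that for all small $\epsilon$ there is an estimator with

$$\text{bias}\le C\epsilon,\qquad\text{second moment}\le C\epsilon^{-\rho}.\tag{3}$$

Taking $\epsilon=n^{-1/(2+\rho)}$ then gives $\mathrm{Reg}(\mathcal F)=O(n^{(1+\rho)/(2+\rho)})$.

### 2.1 Application of Theorem 1 to heavy-tailed noise

We start from the raw outputs and subtract corrections that cancel outliers. Each correction nearly vanishes when averaged over the symmetries of the noise, so it adds little bias. We write $\operatorname{avg}$ for the uniform average over a finite group.

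We will repeatedly use the following bound. If $\mu$ is the smallest absolute value among $k$ independent variables with bounded $\alpha$-moments, then $\mathsf E\mu^{\alpha k}\le C$. Hence

$$\mathsf E[\min(\mu,L)^2]\le CL^{(2-\alpha k)_+}\qquad(L\ge1).\tag{4}$$

#### 2.1.1 General noise

We first need a signed substitute for the indicator that coordinate $j$ is the outlier.

**Lemma 1** *For each $a\ge2$ there are functions $\theta_1,\dots,\theta_a:\mathbb R^a\to\mathbb R$ with the following properties.*

1. *Each $\theta_j$ is bounded and Lipschitz, and is unchanged when its arguments are clipped to $[0,1]$.*
2. *$\theta_j(e_i)=\mathbb 1\{i=j\}$, where the $e_i$ are the standard basis vectors.*
3. *If $\sum_i(x_i+z_i)=1$ and $\|x\|_\infty\le\delta\le1/(8a^2)$, then, averaging over permutations of the coordinates,*
$$\left|\operatorname{avg}_\pi\theta_j(x+\pi z)-\frac1a\right|\le C_a\,\delta^{a-1}\,\mathbb 1\left\{\min_i z_i\ge\frac1{4a}\right\}.$$

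The proof is in Appendix A.

Call $f:\mathbb R^M\to\mathbb R$ *balanced* if $\operatorname{avg}_\pi f(\pi c)=0$ for all $c$. For $B\subset[M]$ with complement $A$, put

$$s_A=\sum_{i\in A}c_i,\qquad \mu_B(c)=\min\big(\{|s_A|\}\cup\{|c_i|:i\in B\}\big).$$

Also put $\mu(c)=\min_{i\in[M]}|c_i|$.

**Lemma 2** *There is a decomposition*

$$c_1-c_2=r(c)+\sum_{|B|\le M-2}f_B(c)$$

*in which $r$ is balanced and Lipschitz, $|r|\le C\mu$, and*

$$f_B(c)=\sum_{i\in A}h_{B,i}(c_B,s_A)\,\theta_i(c_A/s_A),\qquad \sum_{i\in A}h_{B,i}=0,\qquad |h_{B,i}|\le C\mu_B.\tag{5}$$

*Here the $\theta_i$ are the functions of Lemma 1 on $\mathbb R^A$, and $f_B=0$ when $s_A=0$.*

The proof is in Appendix B. For $M=2$, the only correction is $f_\emptyset$, which equals $2(c_1-c_2)$ clipped to magnitude $|c_1+c_2|$.

For $1\le k\le M-1$ define

$$K_k=\alpha M+M-k-1,\qquad \rho_k=\frac{2-\alpha k}{K_k},\qquad L_k=\epsilon^{-1/K_k}.$$

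Take $\epsilon$ small enough that every $L_k\ge8M^2$. Since $\rho_k$ is a ratio of affine functions of $k$, it is monotone in $k$. Thus

$$\rho:=\max_k\rho_k=\max(\rho_1,\rho_{M-1})\ge0.$$

Let $L=L_{M-1}=\epsilon^{-1/(\alpha M)}$ and $\zeta(u)=\min\{1,(u-1)_+\}$. Set

$$\tilde f_B=f_B\,\mathbb 1\{\mu_B>L_{|B|+1}\},\qquad \tilde r=r\,\zeta(\mu/L).$$

Our estimator is

$$g(c)=c_1-c_2-\sum_B\tilde f_B(c)-\tilde r(c).$$

**Second moment.** Lemma 2 gives

$$|g|\le C\sum_B\min(\mu_B,L_{|B|+1})+C\min(\mu,2L).$$

At $c=x+Z$, the quantity $\mu_B$ is a minimum over $k=|B|+1$ independent variables with bounded $\alpha$-moments. By (4), its term has second moment at most $CL_k^{(2-\alpha k)_+}\le C\epsilon^{-\rho}$. The last term has second moment at most $CL^{(2-\alpha M)_+}$, which is covered by the bound for $k=M-1$.

**Bias.** The variable $g(x+Z)$ is integrable and $Z$ is exchangeable. Therefore

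$$\mathsf Eg(x+Z)=\mathsf E\operatorname{avg}_\pi g(x+\pi Z).$$

We bound this finite average pointwise, so the separate terms of $g$ need not be integrable. The term $c_1-c_2$ averages to $x_1-x_2$.

Fix $B$, and put $k=|B|+1$ and $a=|A|=M-k+1\ge2$. Permuting the entries of $z_A$ in $c=x+z$ leaves $c_B$, $s_A$ and $\mu_B$ unchanged. When $\mu_B>L_k$, apply Lemma 1(3) to $x_A/s_A$ and $z_A/s_A$ with $\delta=1/|s_A|$. By (5), the average of $\tilde f_B$ over these permutations has absolute value at most

$$C|s_A|^{2-a}\,\mathbb 1\left\{\mu_B>L_k,\ \min_{i\in A}|z_i|\ge\frac{|s_A|}{4a}\right\}\le CL_k^{k+1-M}\,\mathbb 1\left\{\mu(z)\ge\frac{L_k}{4M}\right\}.$$

Here we used $a\ge2$, and that $|z_i|\ge L_k-1$ for $i\in B$ on the event shown. The right side is symmetric in $z$, so it also bounds the average over all permutations. By independence and Markov's inequality, its expectation is at most

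$$CL_k^{k+1-M-\alpha M}=C\epsilon.$$

Finally, $\tilde r$ is balanced because $\mu$ is symmetric. Its Lipschitz constant is bounded uniformly in $L$, because $|r|\le CL$ wherever $\zeta(\mu/L)$ varies. Comparing with $x=0$, and using that $\tilde r$ vanishes where $\mu\le L$, gives

$$|\operatorname{avg}_\pi\tilde r(x+\pi z)|\le C\,\mathbb 1\{\mu(z)>L-1\}.$$

The expectation of the right side is at most $CL^{-\alpha M}=C\epsilon$.

Thus (3) holds. Substituting $\rho_1$ and $\rho_{M-1}$ in $(1+\rho)/(2+\rho)$ gives the two terms of (1), which proves its upper bound.

#### 2.1.2 Symmetric noise

Let $1\le\alpha\le2$. The law of $Z$ is now invariant under the group $G$ of signed permutations. Define

$$\Delta(\xi)=\prod_i\xi_i\prod_{i<j}(\xi_i^2-\xi_j^2),$$

and let $\Delta_1$ be the same product over the indices $2,\dots,M$. Their degrees are $M^2$ and $(M-1)^2$.

Call a function $\Psi$ *alternating* if $\Psi\circ w=\det(w)\Psi$ for all $w\in G$. The polynomial $\Delta$ is alternating. Every alternating polynomial vanishes on the hyperplanes $\xi_i=0$ and $\xi_i=\pm\xi_j$, and so is divisible by $\Delta$.

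**Lemma 3** *There are $\delta_0>0$ and a smooth alternating function $\Psi$, supported in $\{1/2\le\|c\|_2\le2\}$, such that*

1. *$\Delta(\partial)\Psi(c)=0$ whenever $\mu(c)<\delta_0$;*
2. *$f:=\Delta_1(\partial)\Psi$ satisfies $\int_0^\infty f(ye_1)\,y^{-2}\,dy=1$.*

The proof is in Appendix C. For $L\ge1$, we estimate $x_1$ by

$$g_1(c)=c_1-\int_L^\infty f(c/\lambda)\,d\lambda.$$

**Second moment.** The integrand vanishes unless $\|c\|_2/2\le\lambda\le2\|c\|_2$. Hence the gradient of the integral has norm at most $\|\nabla f\|_\infty\log4$, and $g_1$ is Lipschitz uniformly in $L$.

The function $g_1$ is odd in $c_1$, so it vanishes on every coordinate axis except the first. By Lemma 3(2) and the substitution $u=|y|/\lambda$, it also vanishes at $ye_1$ for $|y|\ge2L$. Comparing $c$ with the nearest point on a coordinate axis gives

$$|g_1(c)|\le C\sum_i\min(|c_i|,L)+C\sum_{i<j}\min(|c_i|,|c_j|).$$

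We have $\min(|c_i|,|c_j|)^2\le|c_i||c_j|$, whose expectation is bounded because $\alpha\ge1$. With (4), this gives $\mathsf E[g_1(x+Z)^2]\le CL^{2-\alpha}$.

**Bias.** For any polynomial $P$, the chain rule and the alternation of $\Psi$ give

$$\operatorname{avg}_w(P(\partial)\Psi)(wz)=(\tilde P(\partial)\Psi)(z),\qquad \tilde P(\xi):=\operatorname{avg}_w\det(w)P(w\xi).\tag{6}$$

The polynomial $\tilde P$ is alternating, and so divisible by $\Delta$.

Expand $f((x+wz)/\lambda)$ in $x/\lambda$ through order $4M-1$ and average over $w$. The term of order $q$ is $\lambda^{-q}/q!$ times (6), evaluated at $z/\lambda$ with $P(\xi)=\langle x,\xi\rangle^q\Delta_1(\xi)$. If $q<2M-1$, then $\deg P<\deg\Delta$ and the term is zero. For larger $q$, Lemma 3(1) shows that the term vanishes when $\mu(z)<\delta_0\lambda$. Each derivative of $f$ is bounded, so for $\lambda\ge1$,

$$\left|\operatorname{avg}_wf\left(\frac{x+wz}{\lambda}\right)\right|\le C\lambda^{1-2M}\,\mathbb 1\{\mu(z)\ge\delta_0\lambda\}+C\lambda^{-4M}.$$

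At $z=Z$, the right side has expectation at most $C\lambda^{1-2M-\alpha M}$. The term $c_1$ averages to $x_1$. Integrating over $\lambda\ge L$ therefore gives

$$|\mathsf Eg_1(x+Z)-x_1|\le CL^{-K},\qquad K=\alpha M+2M-2.$$

Take $L=\epsilon^{-1/K}$ and $g(c)=g_1(c)-g_1(c_2,c_1,c_3,\dots,c_M)$. Then (3) holds with

$$\rho_{\rm sym}=\frac{2-\alpha}{\alpha M+2M-2},$$

which gives the upper bound in (2).

**Remark 1 (Dependence on $\sigma$ and $m$)** *Neither estimator depends on $\sigma$. Either can be built on a fixed number $M_0$ of outputs, where $2\le M_0\le M$. Theorem 1 then bounds the regret by $\sqrt{\tau\log m}$ times the power of $n$ corresponding to $M_0$, with a constant depending only on $M_0,\alpha,\sigma$.*

### 2.2 Proof of Theorem 1

For each block $b$, put $Y_{b1}=0$. For $j\ge2$, put

$$Y_{bj}=\sum_{t\in b}g(c_{tj},c_{t1},\dots),$$

where the remaining outputs of the block are listed in a fixed order. Then $Y_{bj}$ estimates $\sum_{t\in b}(\ell_{tj}-\ell_{t1})$ with bias at most $\tau\epsilon$ and second moment at most $\tau^2V$.

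Let $\widehat Y_{bj}$ be $Y_{bj}$ clipped to $[-1/\eta,1/\eta]$. Since $|\widehat Y_{bj}-Y_{bj}|\le\eta Y_{bj}^2$, clipping adds at most $\eta\tau^2V$ to the bias.

Throughout block $b$, play $p_{bj}\propto\exp(-\eta\sum_{b'<b}\widehat Y_{b'j})$. The standard bound for exponential weights, valid when $\eta\widehat Y_{bj}\ge-1$ [Bhatt and Kostina, 2024, Lemma 1], states that for every $j$,

$$\sum_b\langle p_b,\widehat Y_b\rangle-\sum_b\widehat Y_{bj}\le\frac{\log m}{\eta}+\eta\sum_{b,i}p_{bi}\widehat Y_{bi}^2.$$

The vectors $p_b$ and $\widehat Y_b$ are independent. Taking expectations, and paying for the bias in both sums on the left, gives

$$\mathrm{Reg}(\mathcal F)\le\frac{\log m}{\eta}+3\eta n\tau V+2n\epsilon.$$

Optimizing $\eta$ completes the proof. ∎

## 3 Converse

To prove a lower bound, we make a small change in the mean loss of one expert look like a tiny change in the frequency of outliers. The adversary does this by correlating that loss with the noise law. Generating functions turn the search for such a correlation into a search for a polynomial identity.

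**Definition 1** *A Laurent polynomial $P(u_1,\dots,u_M)$ is* invariant *for $\mathcal F_\alpha$ if permuting its variables leaves it unchanged. It is invariant for $\mathcal F_\alpha^{\rm sym}$ if, in addition, each substitution $u_i\mapsto u_i^{-1}$ leaves it unchanged. We write $\|P\|$ for the sum of the absolute values of its coefficients.*

**Theorem 2** *Let $\mathcal F$ be $\mathcal F_\alpha$ or $\mathcal F_\alpha^{\rm sym}$, with $0<\alpha\le2$. Fix integers $1\le k\le M$ and $d\ge0$. Suppose that for every large $N$ there are invariant $P_0,\dots,P_{2M-1}$, with all exponents in $[-N,N]$, such that*

1. *$T:=\sum_a u_1^aP_a$ has nonnegative coefficients summing to one, and each of its monomials involves at most $k$ variables;*
2. *$|\sum_a aP_a(1,\dots,1)|\ge N/C$;*
3. *$\sum_a\|P_a\|\le CN^{d+1}$.*

*Then*

$$\mathrm{Reg}(\mathcal F)=\Omega\left(n^{\frac{1+\rho}{2+\rho}}\right),\qquad\rho=\frac{2-\alpha k}{\alpha M+d}.$$

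### 3.1 Application of Theorem 2 to heavy-tailed noise

Let $H_N$ denote the sum of all monomials of degree $N$ in its arguments.

#### 3.1.1 One outlier

For general noise, let $\kappa=M$ and $(y_1,\dots,y_\kappa)=(u_1,\dots,u_M)$. For symmetric noise, let $\kappa=2M$ and append $u_1^{-1},\dots,u_M^{-1}$ to this list.

Divide $t^N$ by the monic polynomial $\prod_{i=1}^\kappa(t-y_i)$, and write the remainder as

$$R(t)=\sum_{a<\kappa}P_at^a.$$

Set $P_a=0$ for $a\ge\kappa$. The $P_a$ are symmetric polynomials of degree at most $N$ in the $y_i$, so they are invariant and have exponents in $[-N,N]$.

Setting $t=u_1$ gives $T=u_1^N$. This is condition 1 with $k=1$. When all $u_i=1$, the polynomial $t^N-R(t)$ is divisible by $(t-1)^2$, so $R'(1)=N$. This is condition 2.

For condition 3, Newton's interpolation formula gives

$$R(t)=\sum_{q=0}^{\kappa-1}H_{N-q}(y_1,\dots,y_{q+1})\prod_{i=1}^q(t-y_i).$$

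Here $H_{N-q}$ has $\binom Nq$ terms. Hence $\sum_a\|P_a\|\le\sum_{q<\kappa}2^q\binom Nq\le CN^{\kappa-1}$, and we may take $d=\kappa-2$.

Theorem 2 now applies with $\rho=\rho_1$ for general noise and $\rho=\rho_{\rm sym}$ for symmetric noise. This proves the lower bound for the first term of (1), and the lower bound in (2) for all $0<\alpha\le2$.

#### 3.1.2 Outliers in all coordinates but one

For general noise we also use the identity

$$H_N(u_1,\dots,u_M)-u_1H_{N-1}(u_1,\dots,u_M)=H_N(u_2,\dots,u_M).$$

The right side has $D=\binom{N+M-2}{M-2}$ terms. Take $P_0=H_N/D$ and $P_1=-H_{N-1}/D$, both in all $M$ variables, and set the other $P_a$ to zero. Then

$$-P_1(1,\dots,1)=\|P_1\|=\frac N{M-1},\qquad\|P_0\|=1+\frac N{M-1}.$$

The conditions hold with $k=M-1$ and $d=0$, so $\rho=\rho_{M-1}$. This gives the second term of (1).

### 3.2 Proof of Theorem 2

Identify the monomial $u^v$, for $v\in\mathbb Z^M$, with a unit mass at $v/(4M)$. Each $P_a$ becomes a signed measure and $T$ becomes a probability measure. For large $N$, all of them are supported in $[-N,N]^M$. Multiplication by $u_1^a$ becomes translation by $ae_1/(4M)$.

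For a finitely supported signed measure $\nu$ on pairs $(x,F)\in[-\frac12,\frac12]\times\mathcal F$, define

$$Q_\nu=\int\mathrm{Law}(xe_1+Z)\,d\nu(x,F),\qquad Z\sim F^{\otimes M}.$$

Write $\|\nu\|$ for the total mass of $|\nu|$. Put $K=\alpha M+d$ and $q=(\sigma/N)^\alpha$, and take $N$ large enough that $q\le1/2$.

**Step 1: a signed prior.** Let $\gamma_y=\delta_y$ for general noise and $\gamma_y=(\delta_y+\delta_{-y})/2$ for symmetric noise. For $|y|\le N$,

$$F_y:=(1-q)\delta_0+q\gamma_y\in\mathcal F,\qquad \gamma_y=\frac{F_y-(1-q)\delta_0}{q}.\tag{7}$$

By invariance,

$$P_a=\sum_zP_a(\{z\})\operatorname{avg}_\pi\gamma_{z_{\pi(1)}}\otimes\dots\otimes\gamma_{z_{\pi(M)}}.$$

Substitute (7) and expand. To each resulting term apply the polarization identity

$$\sum_\pi G_{\pi(1)}\otimes\dots\otimes G_{\pi(M)}=\sum_{\emptyset\ne I\subset[M]}(-1)^{M-|I|}|I|^M\Big(\frac1{|I|}\sum_{i\in I}G_i\Big)^{\otimes M}.$$

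Since $\mathcal F$ is convex, this writes $P_a$ as a finite combination of measures $F^{\otimes M}$ with $F\in\mathcal F$. The coefficients sum to $P_a(1,\dots,1)$, and their absolute values sum to at most $Cq^{-M}\|P_a\|$.

Place each coefficient at the pair $(a/(4M),F)$, and subtract a unit mass at $(0,\delta_0)$. By conditions 1–3, the resulting signed measure $\nu$ has total mass zero and satisfies

$$Q_\nu=T-\delta_0,\qquad\Big|\int x\,d\nu\Big|\ge\frac NC,\qquad\|\nu\|\le S:=CN^{K+1}.\tag{8}$$

**Step 2: background outliers.** Let $\Pi_*$ be the law of the pair $(0,\frac1M\sum_iF_{z_i})$ when $z\sim T$. This noise law gives mass at least $1/2$ to zero and at least $q/(2M)$ to each $z_i$. Since $z$ has at most $k$ nonzero coordinates,

$$Q_{\Pi_*}\ge\frac{q^k}{C}\,(T+\delta_0).\tag{9}$$

**Step 3: two priors.** Let $|\nu|'$ be the image of $|\nu|$ under $(x,F)\mapsto(-x,F)$. Define

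$$\Pi_\pm=\frac{\Pi_*}2+\frac{|\nu|+|\nu|'}{4\|\nu\|}\pm\frac{\nu}{4S}.$$

Both are probability measures, and $\Pi_\pm\ge\Pi_*/2$. After exchanging their names if necessary, (8) shows that $x$ has mean $\pm\epsilon$ under $\Pi_\pm$, where $\epsilon\ge N^{-K}/C$. By (8) and (9),

$$D(Q_{\Pi_+}\|Q_{\Pi_-})\le\chi^2(Q_{\Pi_+}\|Q_{\Pi_-})\le\frac{C}{S^2q^k}\le CN^{-(2K+2-\alpha k)}.$$

Choose $N=\lceil C_1n^{1/(2K+2-\alpha k)}\rceil$, with $C_1$ large enough that this divergence is at most $1/(2n)$.

**Step 4: reduction to testing.** Draw $(x_b,F_b)$ independently for each block, either always from $\Pi_+$ or always from $\Pi_-$. In the first round of block $b$, give expert 1 the loss $\frac12+x_b$. Set every other loss to $\frac12$.

After subtracting $\frac12$, the output blocks are i.i.d. with law $Q_{\Pi_\pm}$. By Pinsker's inequality, the two laws of the whole output sequence are within total variation distance $1/2$.

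Fix any strategy, and let $w_b$ be its weight on expert 1 in the first round of block $b$. This weight depends only on earlier blocks, so it is independent of $x_b$. Under $\Pi_+$, the expected regret against expert 2 is $\epsilon\sum_b\mathsf E_+w_b$. Under $\Pi_-$, the expected regret against expert 1 is $\epsilon\sum_b\mathsf E_-(1-w_b)$.

The total variation bound gives $\mathsf E_+w_b+\mathsf E_-(1-w_b)\ge1/2$. Therefore

$$\mathrm{Reg}(\mathcal F)\ge\frac{n\epsilon}{4\tau}=\Omega\left(n^{1-\frac K{2K+2-\alpha k}}\right)=\Omega\left(n^{\frac{1+\rho}{2+\rho}}\right).\qquad∎$$

## 4 Discussion

When the noise law is unknown and varying, the regret exponent depends on the number of samples that share a law as well as on the number of moments. No fixed number of samples compensates fully for a missing variance bound. For fixed $\alpha<2$, however, the excess of the exponent over $1/2$ is only of order $1/M$.

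Three questions remain open. For symmetric noise with $\alpha<1$, we only know that the regret lies between the rates in (2) and (1). Our constants depend on $M$, so we have not determined the minimax regret when $m$ grows with $n$. Finally, our strategies use $\alpha$, and we do not know whether the same rates can be attained without it.

## A Proof of Lemma 1

For $v\in\mathbb R^a$ define

$$\chi_j(v)=\int_0^1\prod_{i\ne j}\big(u-\mathbb 1\{v_i>0\}\big)\,du.$$

We first show that

$$\sum_\pi\chi_j(x+\pi y)=0\quad\text{if}\quad\min_iy_i<-\|x\|_\infty\ \text{ and }\ \max_iy_i>\|x\|_\infty.\tag{10}$$

Consider the board $\{(i,l):i\ne j,\ x_i+y_l>0\}$. Its $a-1$ rows are nested. Under the hypothesis of (10), their sorted lengths satisfy $1\le b_1\le\dots\le b_{a-1}\le a-1$.

Let $N_q$ count the placements of $q$ non-attacking rooks on this board. Each placement extends to $(a-q)!$ permutations. Expanding the product and integrating gives

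$$\sum_\pi\chi_j(x+\pi y)=\sum_{q=0}^{a-1}(-1)^qN_q\frac{(a-q)!}{a-q}=\sum_{q=0}^{a-1}(-1)^qN_q\,(a-1-q)!.\tag{11}$$

The factorization theorem of Goldman et al. [1975] states that for a board with nested rows,

$$\sum_{q=0}^{a-1}N_q\,(t)_{a-1-q}=\prod_{i=1}^{a-1}(t+b_i-i+1),$$

where $(t)_l=t(t-1)\cdots(t-l+1)$. Setting $t=-1$ shows that (11) equals $\prod_i(i-b_i)$. The map $i\mapsto b_i$ is a nondecreasing map of $[a-1]$ into itself, so it has a fixed point. This proves (10).

Now let $W$ be uniform on $\{w\in\mathbb R^a:\sum_iw_i=1,\ \min_i w_i\ge1/(2a)\}$, and define

$$\theta_j(v)=\frac1a+(a-1)\,\mathsf E\chi_j(v-W).$$

Property 1 holds because each $W_i$ lies in $(0,1)$ and has a bounded density.

For property 2, the only positive coordinate of $e_i-W$ is the $i$-th. Thus $\chi_j(e_i-W)$ equals $1/a$ if $j=i$, and $-1/(a(a-1))$ otherwise.

For property 3, put $y=z-W$. Since $W$ is exchangeable,

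$$\operatorname{avg}_\pi\theta_j(x+\pi z)-\frac1a=(a-1)\,\mathsf E\operatorname{avg}_\pi\chi_j(x+\pi y).$$

By (10), the inner average vanishes unless $\max_iy_i\le\delta$ or $\min_iy_i\ge-\delta$. We have $|\sum_iy_i|=|\sum_ix_i|\le a\delta$, so either alternative forces $\|z-W\|_\infty\le2a\delta$. This event has probability at most $C_a\delta^{a-1}$, because $(W_1,\dots,W_{a-1})$ has a bounded density. It also forces

$$\min_iz_i\ge\frac1{2a}-2a\delta\ge\frac1{4a}.$$

Since $|\chi_j|\le1$, property 3 follows. ∎

## B Proof of Lemma 2

Let $X_k$ be the set of vectors in $\mathbb R^M$ with at most $k$ nonzero coordinates. Starting from $r_0(c)=c_1-c_2$, we construct

$$r_k=r_{k-1}-\sum_{|B|=k-1}f_B\qquad(1\le k\le M-1)$$

so that $r_k$ is balanced, Lipschitz and zero on $X_k$. Then $r=r_{M-1}$ vanishes on every coordinate hyperplane, which gives $|r|\le C\mu$. Assume that $r_{k-1}$ has been constructed.

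**Construction of $h_{B,i}$.** For an injection $\iota:[k]\to[M]$ and $y\in\mathbb R^k$, put

$$\Gamma_\iota(y)=r_{k-1}\Big(\sum_qy_qe_{\iota(q)}\Big).$$

These functions are Lipschitz and vanish when any $y_q=0$. Since $r_{k-1}$ is balanced, $\sum_\iota\Gamma_\iota=0$.

Join two injections by an edge if they differ at exactly one argument. This graph is connected because $k<M$: a value can be moved to its target after the occupant of the target has been moved to a free position.

By routing along a spanning tree, we obtain an antisymmetric flow $\phi_{\iota\iota'}=-\phi_{\iota'\iota}$ on the edges with $\sum_{\iota'}\phi_{\iota\iota'}=\Gamma_\iota$. Each $\phi_{\iota\iota'}$ is a fixed linear combination of the functions $\Gamma$. Let $D_{\iota,q}$ be the sum of $\phi_{\iota\iota'}$ over the neighbors $\iota'$ that differ from $\iota$ at $q$. Then:

- $\sum_qD_{\iota,q}=\Gamma_\iota$;
- the sum of $D_{\iota,q}$ over all $\iota$ with a given restriction to $[k]\setminus\{q\}$ is zero.

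Let $|B|=k-1$ and $i\notin B$. For $\iota$ with image $B\cup\{i\}$, define $y^\iota$ by $y_q^\iota=c_{\iota(q)}$ if $\iota(q)\in B$, and $y_q^\iota=s$ if $\iota(q)=i$. Set

$$h_{B,i}(c_B,s)=\frac1{k!}\sum_{\iota:\ \operatorname{im}\iota=B\cup\{i\}}D_{\iota,\iota^{-1}(i)}(y^\iota).$$

This function is Lipschitz and vanishes when any of its arguments is zero. Hence $|h_{B,i}(c_B,s_A)|\le C\mu_B$.

In the sum over $i\notin B$, group the terms by $q=\iota^{-1}(i)$ and by the restriction of $\iota$ to $[k]\setminus\{q\}$. The vector $y^\iota$ is constant within a group, so the second property of $D$ gives $\sum_ih_{B,i}=0$. If $c$ is supported in a set $I$ of size $k$, the first property gives

$$\sum_{i\in I}h_{I\setminus\{i\},i}(c_{I\setminus\{i\}},c_i)=r_{k-1}(c).\tag{12}$$

Define $f_B$ by (5). It remains to check the three properties of $r_k$.

**Lipschitz.** The function $c_i/s_A$, clipped to $[0,1]$, has gradient of norm at most $C/|s_A|$ almost everywhere. By Lemma 1(1), so does $\theta_i(c_A/s_A)$. Since $|h_{B,i}|\le C|s_A|$, the function $f_B$ is continuous everywhere, and it is locally Lipschitz with bounded gradient off the hyperplane $s_A=0$. It is therefore Lipschitz.

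**Balanced.** Lemma 1(3) with $\delta=0$ shows that the average of $f_B$ over permutations of the coordinates in $A$ is $\sum_ih_{B,i}/|A|=0$. Its average over all permutations is then zero as well.

**Zero on $X_k$.** We can have $f_B(c)\ne0$ only if $s_A$ and all coordinates in $B$ are nonzero. Thus every $f_B$ vanishes on $X_{k-1}$, as does $r_{k-1}$. If $c$ has support $I$ of size exactly $k$, only the sets $B=I\setminus\{i\}$ contribute, and for these $c_A/s_A=e_i$. Lemma 1(2) and (12) then give $r_k(c)=0$. ∎

## C Proof of Lemma 3

Let $\Phi$ consist of the $M^2$ vectors $e_i$ and $e_i\pm e_j$ with $i<j$. Then $\Delta(\xi)=\prod_{v\in\Phi}\langle v,\xi\rangle$, and $\Delta_1$ is the product over those $v$ with $v_1=0$.

Put $\omega=1/(16M^2)$ and $U=\omega\sum_{v\in\Phi}U_vv$, where the $U_v$ are independent and uniform on $[0,1]$. Then $\|U\|_2<1/8$. Let $\mathcal B$ be the open ball of radius $1/4$ about $e_1$. For $\varphi\in C_c^\infty(\mathcal B)$ define

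$$\Psi_\varphi(c)=\mathsf E\varphi(c-U),\qquad J(\varphi)=\int_0^\infty(\Delta_1(\partial)\Psi_\varphi)(ye_1)\,y^{-2}\,dy.$$

The function $\Psi_\varphi$ is supported within distance $3/8$ of $e_1$. Differentiating along $v$ turns the average along $v$ into a difference:

$$\langle v,\partial\rangle\,\mathsf E\varphi(c-\omega U_vv)=\frac{\varphi(c)-\varphi(c-\omega v)}{\omega}.\tag{13}$$

**$J$ is continuous in the $L^1$ norm.** By (13), $\Delta_1(\partial)\Psi_\varphi$ is a fixed linear combination of translates of $\mathsf E\varphi(\cdot-U')$, where $U'=\omega\sum_{v_1\ne0}U_vv$. The vectors in this sum span $\mathbb R^M$, so $U'$ has a bounded density. It follows that $|J(\varphi)|\le C\|\varphi\|_{L^1}$.

**$J$ is not zero.** Take

$$\varphi(c)=\psi(c_1)\,\bar\psi(c_2,\dots,c_M)\,\Delta_1(c).$$

Here $\psi\ge0$ is a nonzero smooth function supported within $1/8$ of $1$. The smooth function $\bar\psi$ equals one on the ball of radius $1/6$ and vanishes outside the ball of radius $1/5$. Then $\varphi\in C_c^\infty(\mathcal B)$, and

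$$(\Delta_1(\partial)\Psi_\varphi)(ye_1)=\mathsf E[\psi(y-\langle U,e_1\rangle)]\cdot\Delta_1(\partial)\Delta_1.$$

The constant $\Delta_1(\partial)\Delta_1$ is a sum of the squared coefficients of $\Delta_1$ with positive weights. Thus $J(\varphi)>0$.

**Choice of $\Psi$.** Remove from $\mathcal B$ the hyperplanes $c_i\in\omega\mathbb Z$. Smooth functions with compact support in the remaining open set are dense in $L^1(\mathcal B)$. We can therefore choose such a $\varphi$ with $J(\varphi)=1$. Let $\delta_0>0$ be the distance from its support to the union of all these hyperplanes.

By (13), $\Delta(\partial)\Psi_\varphi$ is a linear combination of translates of $\varphi$ by vectors in $\omega\mathbb Z^M$. Hence it vanishes where $\mu(c)<\delta_0$.

Let $G_1\subset G$ be the stabilizer of $e_1$, and set

$$\Psi=\frac1{|G_1|}\sum_{w\in G}\det(w)\,\Psi_\varphi\circ w.$$

This function is smooth and alternating, and it has the required support. Property 1 follows from

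$$\Delta(\partial)(\Psi_\varphi\circ w)=\det(w)\,(\Delta(\partial)\Psi_\varphi)\circ w.$$

Near the positive first axis, only the terms with $w\in G_1$ can be nonzero. For these $w$, the same identity holds with $\Delta_1$ in place of $\Delta$. Hence $f(ye_1)=(\Delta_1(\partial)\Psi_\varphi)(ye_1)$ for $y>0$, and property 2 follows from $J(\varphi)=1$. ∎
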